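# Asymptotic Limits of the Yosida Approximations of a Contraction Semigroup in Hilbert Space

Claude

*Autonomous unpublished manuscript*

Let $A$ be a maximal monotone operator with a zero in a Hilbert space, and let $S$ and $S_\lambda$ be the semigroups generated by $A$ and by its Yosida approximation. The weak limit $S_\lambda(\infty)x$ is a bounded Lipschitz function of $\log\lambda$. As $\lambda\to0$ it tends to the ergodic limit of $S(t)x$ if this orbit has square integrable velocity or is strongly almost convergent. In general it can behave arbitrarily: every bounded Lipschitz function of $\log\lambda$ occurs, up to $O(\lambda)$, for a demipositive operator in a suitable infinite-dimensional space. The speed of the orbit can moreover be kept below any nonincreasing bound which is not square integrable. The limits of the proximal point algorithm behave in the same way as the step size tends to zero.

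## INTRODUCTION

Let $A$ be a maximal monotone operator in a real Hilbert space $H$ whose zero set $F$ is nonempty. Let $S$ be the contraction semigroup generated by $A$, and $S_\lambda$ the semigroup generated by the Yosida approximation $A_\lambda$. In a note added in proof to [7], Bruck observed that $S_\lambda(t)x$ always has a weak limit $S_\lambda(\infty)x\in F$, even when $S(t)x$ has none. The orbit $S(t)x$ also singles out a point of $F$, namely the weak limit $Rx$ of its Cesàro means [3]. If $A$ is demipositive in the sense of [7], then $Rx$ is the weak limit $S(\infty)x$ of the orbit itself. Since $S_\lambda(t)x\to S(t)x$ for each finite $t$, one may ask:

*Does $S_\lambda(\infty)x$ tend to $Rx$ as $\lambda\to0$? If not, what can it do instead?*

We have not seen this question raised before. The approximation theorems we know do not answer it for general $A$. The classical estimate of $\|S_\lambda(t)x-S(t)x\|$ grows like $(\lambda t)^{1/2}$ [6, 14]. The theory of asymptotic equivalence, surveyed in [14], transfers the existence of a limit between the flow and schemes with square summable steps, but does not treat a fixed parameter. Error bounds which are uniform in time are known for the implicit Euler scheme when $A$ is a subdifferential [13, 16].

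We show first that $S_\lambda(\infty)x$ is a bounded Lipschitz function of $\log\lambda$, and that it tends to the point of $F$ nearest to $x$ as $\lambda\to\infty$. As $\lambda\to0$ it tends strongly to $Rx$ if the orbit has square integrable velocity, or if its means converge strongly and uniformly in the starting time. This covers subdifferentials, operators $I-T$ with $T$ nonexpansive on $H$, odd operators, and all operators in finite dimensions.

Our main result, Theorem 3, is a converse. Given any bounded Lipschitz function $\gamma$ of $\log\lambda$ with values in a Hilbert space $E$, we construct a demipositive operator in a larger space and a point $x$ such that
$$S(\infty)x=0,\qquad S_\lambda(\infty)x=\gamma(\lambda)+O(\lambda)\quad(\lambda\to0).$$
Thus $S_\lambda(\infty)x$ may converge to the wrong zero, or oscillate forever. The speed of the orbit can be held below any nonincreasing function which is not square integrable, so square integrability is the exact threshold among such bounds. The operator is multivalued and has bounded domain.

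The examples follow the scheme of prescribing a weakly null orbit and then extending the operator, which is familiar from counterexamples to strong convergence (compare [2, 5, 11]). We claim no novelty for that scheme, or for the use of a curve with Gaussian inner products. The new point is to prescribe, within a single monotone operator, approximate orbits of *all* the $S_\lambda$ with $0<\lambda\le1$.

Finally, we prove that the proximal iterates with step $\lambda$ follow $S_{\lambda/2}$ with an error bound independent of the number of steps. This carries the results on $\lambda\to0$ over to the proximal point algorithm.

## 1. Dependence on the Parameter

Throughout, $A\subset H\times H$ is maximal monotone, $F=A^{-1}(0)\ne\varnothing$, $C=\operatorname{Cl}D(A)$, and $P$ is the nearest point projection onto $F$. We write
$$J_\lambda=(I+\lambda A)^{-1},\qquad A_\lambda=\lambda^{-1}(I-J_\lambda).$$
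Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

We use the following standard facts [4, 6]. For all $z,z'\in H$ we have $[J_\lambda z,A_\lambda z]\in A$ and
$$(A_\lambda z-A_\lambda z',z-z')\ge\lambda\|A_\lambda z-A_\lambda z'\|^2. \tag{1.1}$$
Also $J_\lambda z\to Pz$ as $\lambda\to\infty$, and $J_\lambda z\to z$ as $\lambda\to0$ if $z\in C$. If $x\in D(A)$, then $x(t)=S(t)x$ is the unique Lipschitz solution of $\dot x\in-Ax$ starting at $x$, and $\|\dot x(t)\|$ is nonincreasing.

The operator $A$ is *demipositive* if there is $y_0\in F$ such that $z\in F$ whenever $z_n\rightharpoonup z$, $v_n\in Az_n$, $(v_n)$ is bounded, and $(v_n,z_n-y_0)\to0$. In that case $S(t)x$ converges weakly for every $x\in C$ [7, Theorem 2]. By [7, Theorems 2 and 3(b)], the map $S_\lambda(\infty)=w\text{-}\lim_{t\to\infty}S_\lambda(t)$ is a nonexpansive retraction of $H$ onto $F$, and $S_\lambda(\infty)S_\lambda(t)=S_\lambda(\infty)$. In particular,
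$$\|S_\lambda(\infty)x-p\|\le\|S_\lambda(t)x-p\|\qquad(p\in F,\ t\ge0). \tag{1.2}$$
By the theorem of Baillon and Brézis [3], for $x\in C$ the means $T^{-1}\int_0^TS(t)x\,dt$ converge weakly to a point $Rx\in F$.

Our comparisons with $S_\lambda$ in Sections 1–3 rest on the following variant of the calculation used in [6] to construct $S$.

**LEMMA 1.** *Let $y(t)=S_\lambda(t)x$. On $[t_0,t_1]$ let $Y$ be absolutely continuous, and let $Z$, $V$ and $\Gamma\ge0$ be bounded and measurable. Suppose that for almost every $t$,*
$$(u-V(t),z-Z(t))\ge-\Gamma(t)\qquad\text{for all }[z,u]\in A.$$
*Then*
$$\|y(t_1)-Y(t_1)\|\le\left(\|y(t_0)-Y(t_0)\|^2+\int_{t_0}^{t_1}\Big(2\Gamma+\frac{\|Y-Z-\lambda V\|^2}{2\lambda}\Big)dt\right)^{1/2}+\int_{t_0}^{t_1}\|\dot Y+V\|\,dt.$$

*Proof.* Put $u=A_\lambda y$, $z=J_\lambda y$ and $q=Y-Z-\lambda V$. Then $y-Y=(z-Z)+\lambda(u-V)-q$, so
$$\begin{aligned}\frac12\frac d{dt}\|y-Y\|^2&=-(u-V,y-Y)-(\dot Y+V,y-Y)\\
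&\le\Gamma-\lambda\|u-V\|^2+\|u-V\|\,\|q\|+\|\dot Y+V\|\,\|y-Y\|\\
&\le\Gamma+\frac{\|q\|^2}{4\lambda}+\|\dot Y+V\|\,\|y-Y\|.\end{aligned}$$
Integrate, and use the fact that for $e,g\ge0$ the inequality $e(t)^2\le c+2\int_{t_0}^tge$ implies $e(t)\le c^{1/2}+\int_{t_0}^tg$. Q.E.D.

We may take $\Gamma=0$ whenever $[Z,V]\in A$. For example, if $x(t)=S(t)x$ and $x(t_0)\in D(A)$, the choice $Y=Z=x(\cdot)$, $V=-\dot x$ gives
$$\|S_\lambda(t)x-x(t)\|^2\le\|S_\lambda(t_0)x-x(t_0)\|^2+\frac\lambda2\int_{t_0}^t\|\dot x\|^2\,ds. \tag{1.3}$$
Taking $t_0=0$ and using the density of $D(A)$, we recover the fact that $S_\lambda(t)x\to S(t)x$ for $x\in C$ and finite $t$.

**THEOREM 1.** *For $x\in H$, $\lambda,\mu>0$ and $0\le t\le\infty$,*
$$\|S_\lambda(t)x-S_\mu(t)x\|\le\tfrac12\operatorname{dist}(x,F)\,|\log(\lambda/\mu)|.$$
*Moreover $\|S_\lambda(\infty)x-Px\|\le\operatorname{dist}(x,F)$, and $S_\lambda(\infty)x\to Px$ as $\lambda\to\infty$.*

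*Proof.* Put $p=Px$, $Y(t)=S_\mu(t)x$, $Z=J_\mu Y$ and $V=A_\mu Y$. By (1.1), $(d/dt)\|Y-p\|^2\le-2\mu\|V\|^2$, so $2\mu\int_0^\infty\|V\|^2\le\|x-p\|^2$. Since $Y-Z-\lambda V=(\mu-\lambda)V$, Lemma 1 gives
$$\|S_\lambda(t)x-S_\mu(t)x\|\le\frac{|\lambda-\mu|}{2\sqrt{\lambda\mu}}\,\|x-p\|=\|x-p\|\sinh\big(\tfrac12|\log(\lambda/\mu)|\big).$$
Divide the interval between $\log\lambda$ and $\log\mu$ into $n$ equal parts, apply this to each part, and let $n\to\infty$. This proves the first assertion for finite $t$. The case $t=\infty$ follows from the weak lower semicontinuity of the norm. The second assertion is (1.2) with $t=0$.

For the third, $y(s)=S_\lambda(\lambda s)x$ solves $\dot y+(I-J_\lambda)y=0$. The curve $W(s)=p+e^{-s}(x-p)$ satisfies $PW=p$ and $\dot W+(I-J_\lambda)W=p-J_\lambda W$. As $I-J_\lambda$ is monotone, (1.2) gives
$$\|S_\lambda(\infty)x-p\|\le e^{-s}\|x-p\|+\int_0^s\|J_\lambda W-p\|\,ds'.$$
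The integral tends to zero as $\lambda\to\infty$, by dominated convergence. Now let $s\to\infty$. Q.E.D.

## 2. Passage to the Limit

For $x\in C$ write $x(t)=S(t)x$ and
$$m_T(t)=\frac1T\int_t^{t+T}x(s)\,ds.$$
The orbit is *strongly almost convergent* if $m_T(t)\to Rx$ as $T\to\infty$, uniformly in $t\ge0$. This implies condition (b) below.

**THEOREM 2.** *Let $x\in C$. Then $S_\lambda(\infty)x\to Rx$ as $\lambda\to0$ if either of the following holds:*

(a) *$x(t_0)\in D(A)$ and $\int_{t_0}^\infty\|\dot x(t)\|^2dt<\infty$ for some $t_0\ge0$;*

(b) *$\inf_{T>0}\limsup_{t\to\infty}\|m_T(t)-Rx\|=0$.*

*Proof.* Under (a), (1.3) shows that $S_\lambda(t)x\to x(t)$ uniformly for $t\ge t_0$. Average over $t$ and pass to weak limits.

For (b) we prove that, for all $x\in C$, $p\in F$ and $T>0$,
$$\limsup_{\lambda\to0}\|S_\lambda(\infty)x-p\|\le\limsup_{t\to\infty}\|m_T(t)-p\|. \tag{2.1}$$
Both sides are nonexpansive functions of $x$, so we may assume $x\in D(A)$. After a translation we may also assume $p=0$. Let $M$ be a bound for $\|\dot x\|$.

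Define $[\xi(s),v(s)]$ to be $[x(s),-\dot x(s)]$ for $s>0$ and $[0,0]$ for $s<0$. This pair belongs to $A$ for almost every $s\in\mathbb R$, and $\|\xi\|\le\|x\|$. Put
$$\Delta(s,s')=(v(s)-v(s'),\xi(s)-\xi(s'))\ge0.$$
When both arguments are positive, $\Delta(t-s,t-s')$ is the $t$-derivative of $-\frac12\|x(t-s)-x(t-s')\|^2$. When only one is positive, it is the derivative of $-\frac12\|x(\cdot)\|^2$ at that argument. Hence
$$\int_{\mathbb R}\Delta(t-s,t-s')\,dt\le3\|x\|^2\qquad\text{for all }s,s'. \tag{2.2}$$

Let $k_\tau(s)=(4\pi\tau)^{-1/2}e^{-s^2/4\tau}$. Then $\partial_\tau k_\tau=k_\tau''$, $\|k_\tau'\|_1\le\tau^{-1/2}$ and $\|k_\tau''\|_1\le\tau^{-1}$. Fix $0<\varepsilon<K$ and $t_0>0$, and let $\lambda\le1$. On $[t_0,t_1]$, where $t_1=t_0+(K-\varepsilon)/\lambda$, put
$$\tau=\varepsilon+\lambda(t-t_0),\qquad Z(t)=(\xi*k_\tau)(t),\qquad V(t)=(v*k_\tau)(t),\qquad Y=Z+\lambda V.$$
For $[z,u]\in A$, average the inequality $(u-v(t-s),z-\xi(t-s))\ge0$ against $k_\tau(s)\,ds$. This shows that the hypothesis of Lemma 1 holds with
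$$\Gamma(t)=\frac12\iint\Delta(t-s,t-s')\,k_\tau(s)k_\tau(s')\,ds\,ds'.$$
(This step is the transportation formula of [9].) Since $k_\tau\le(K/\varepsilon)^{1/2}k_K$, it follows from (2.2) that $\Gamma$ is dominated by an integrable function on $\mathbb R$ which does not depend on $\lambda$ or $t_0$.

The distributional derivative of $\xi$ is $-v$ plus a point mass $x$ at the origin. The heat equation therefore gives
$$\dot Y+V=\big(k_\tau(t)+\lambda k_\tau'(t)\big)x+\lambda^2(v*k_\tau'')(t).$$
The first term is likewise dominated by a fixed integrable function. The norm of the second has integral at most $\lambda MK/\varepsilon$ over $[t_0,t_1]$. At the initial time,
$$\|S_\lambda(t_0)x-Y(t_0)\|\le\|S_\lambda(t_0)x-x(t_0)\|+M\sqrt{2\varepsilon}+\|x\|\int_{t_0}^\infty k_\varepsilon\,ds+\lambda M.$$
Lemma 1 now yields
$$\limsup_{\lambda\to0}\|S_\lambda(t_1)x-Y(t_1)\|\le M\sqrt{2\varepsilon}+o(1),$$
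where $o(1)\to0$ as $t_0\to\infty$ with $\varepsilon$ and $K$ fixed.

Extend $m_T$ to $\mathbb R$ by using $\xi$ in its definition. Then $\|\xi*k_K-m_T*k_K\|\le\|x\|TK^{-1/2}$ everywhere. Since $t_1\to\infty$ as $\lambda\to0$,
$$\limsup_{\lambda\to0}\|Y(t_1)\|\le\limsup_{t\to\infty}\|m_T(t)\|+\|x\|TK^{-1/2}.$$
Apply (1.2) at $t=t_1$. Then let $t_0\to\infty$, $\varepsilon\to0$ and $K\to\infty$, in that order, to obtain (2.1). Q.E.D.

**COROLLARY 1.** *Let $x\in C$. Then $S_\lambda(\infty)x\to Rx$ as $\lambda\to0$ in each of the following cases:*

(a) *$A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous;*

(b) *$A=I-U$, with $U\colon H\to H$ nonexpansive;*

(c) *$A$ is odd;*

(d) *the orbit of $x$ has a strong cluster point as $t\to\infty$.*

*Proof.* In case (a), $x(1)\in D(A)$ and $\int_1^\infty\|\dot x\|^2\le\varphi(x(1))-\min\varphi$ [6]. In case (b), $(Az,z-p)\ge\frac12\|Az\|^2$ for $p\in F$, so $\int_0^\infty\|\dot x\|^2\le\|x-p\|^2$. Theorem 2(a) applies to both.

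For (c) and (d) we verify Theorem 2(b) by a known argument (see [1, 8]). The quantity $\|x(s+h)-x(s)\|$ is nonincreasing in $s$, and we claim that it converges uniformly in $h\ge0$. In case (c), $\|x(s+h)+x(s)\|$ is also nonincreasing, and the sum of the two squares is $2\|x(s+h)\|^2+2\|x(s)\|^2$, which converges uniformly. In case (d), if $s_n\to\infty$ and $x(s_n)\to z$, then $\|x(s_n+h)-x(s_n)\|\to\|S(h)z-z\|$ uniformly in $h$. The claim follows in both cases.

As $\|x(s)-Rx\|$ converges, $(x(s)-Rx,x(s+h)-Rx)$ converges uniformly in $h$ to some function $k(h)$. For fixed $s$ the Cesàro means in $h$ of this inner product tend to zero, and hence so do those of $k$. Therefore
$$\lim_{t\to\infty}\|m_T(t)-Rx\|^2=\frac2{T^2}\int_0^T(T-h)k(h)\,dh\to0\qquad(T\to\infty).$$
Q.E.D.

*Remark.* Case (d) applies to every $x\in C$ if $\dim H<\infty$, if $J_1$ is compact [10], or if $F$ has an interior point [6]. Thus the answer to our question is affirmative for the classes (a)–(d) of demipositive operators listed in [7, Theorem 3]. We next show that demipositivity itself is not enough.

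## 3. Prescribing the Limits

**THEOREM 3.** *There is an absolute constant $\Lambda$ with the following property. Let $E$ be a real Hilbert space, let $M>0$, and let $\gamma\colon(0,1]\to E$ satisfy*
$$\|\gamma(\lambda)\|\le M,\qquad\|\gamma(\lambda)-\gamma(\mu)\|\le M\,|\log(\lambda/\mu)|.$$
*Let $\rho\colon[0,\infty)\to(0,\infty)$ be nonincreasing, with $\int_0^\infty\rho^2=\infty$. Then there exist a demipositive maximal monotone operator $A$ in $H=L^2(\mathbb R)\oplus\mathbb R\oplus E$ and a point $x\in D(A)$ such that*

(i) *$F$ is the closed ball of radius $M$ about $0$ in $E$, and $\operatorname{dist}(x,F)\le\Lambda M$;*

(ii) *$S(t)x\rightharpoonup0$, and $\|(d/dt)S(t)x\|\le\rho(t)$ for all $t\ge0$;*

(iii) *$\|S_\lambda(\infty)x-\gamma(\lambda)\|\le\Lambda M\lambda$ for $0<\lambda\le1$.*

The first component of the orbit will be a Gaussian bump which travels to infinity at decreasing speed. Under $S_\lambda$ the bump also diffuses, at a rate proportional to $\lambda$ times the square of the speed. Since the speed is not square integrable, the bump eventually spreads out, however small $\lambda$ is. The place at which it reaches a given width determines $\lambda$, and there we push it towards $\gamma(\lambda)$.

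Two lemmas provide the monotonicity needed to permit this push. The first chooses the speed $f$ as a function of the position $a$. The auxiliary function $f_1$ serves only to accommodate abrupt drops of $\rho$.

**LEMMA 2.** *Given $\rho$ as above, there are locally Lipschitz nonincreasing functions $0<f_1\le f\le1$ on $[0,\infty)$ with the following properties. Put*
$$h(a)=1+2\int_0^af,\qquad\kappa=2f^2/h,\qquad\kappa_1=2f_1^2/h.$$

(i) *The solution of $\dot a=f(a)$, $a(0)=0$, satisfies $2\dot a(t)\le\rho(t)$, $a(t)\to\infty$ and $h(a(t))\to\infty$.*

(ii) *If $|a-\tilde a|\le L$, then $\kappa(a)|a-\tilde a|\le32(1+2L)\,|f(a)-f(\tilde a)|$.*

(iii) *$|f_1(a)-f_1(\tilde a)|\le\min\{|a-\tilde a|,\,2|f(a)-f(\tilde a)|\}$, and $\int_0^\infty(f-f_1)\le1$.*

*Proof.* We may assume $\rho\le1$. Put
$$s(t)=\frac12\int_{2t}^{2t+1}\rho,\qquad q(t)=\Big(1+4\int_0^ts^2\Big)^{1/2},\qquad\alpha(t)=\int_0^ts\,q^{-1/2}.$$
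The function $s$ is Lipschitz and nonincreasing, and $\frac12\rho(2t+1)\le s(t)\le\frac12\rho(2t)$. Thus $q\to\infty$. Since $\dot q=2\dot\alpha^2\le\dot\alpha$, also $\alpha\to\infty$.

Define $f_0$ by $f_0(\alpha(t))=\dot\alpha(t)$, and put $h_0(a)=1+2\int_0^af_0$. Then $h_0(\alpha(t))=q(t)$. Hence $f_0^2h_0$ is nonincreasing, that is, $-f_0'\ge f_0^2/h_0$ a.e. Set
$$f_1(a)=\int_a^{a+1}f_0,\qquad f=\tfrac12(f_0+f_1).$$
We have $\int_0^\infty(f_0-f_1)\le\int_0^1f_0\le\frac12$. Assertion (iii) follows, and so does $h_0\le2h$.

Since $\frac12f_0\le f\le f_0$, we have $\alpha(t/2)\le a(t)\le\alpha(t)$. Therefore
$$\tfrac12\dot\alpha(t)\le\dot a(t)\le\dot\alpha(t/2)\le\tfrac12\rho(t), \tag{3.1}$$
and (i) follows.

Next, $-f'\ge-\frac12f_0'\ge\kappa/8$ a.e. As $\kappa$ is nonincreasing, this gives (ii) when $\tilde a\le a$. If $\tilde a>a$ and $f(\tilde a)\ge\frac12f(a)$, then $\kappa\ge\kappa(a)/(4(1+2L))$ on $[a,\tilde a]$, and (ii) follows again. In the remaining case, $f(a)-f(\tilde a)\ge\frac12f(a)\ge\frac14\kappa(a)$, which suffices. Q.E.D.

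For $a\in\mathbb R$ and $w\ge0$, let $G(a,w)\in L^2(\mathbb R)$ be $(2\pi)^{1/4}$ times the normal density with mean $a$ and variance $w+\frac12$. Subscripts $a$ and $w$ denote partial derivatives. A tilde denotes evaluation at a second point $(\tilde a,\tilde w)$, and we put
$$d=a-\tilde a,\qquad n=1+w+\tilde w,\qquad\sigma^2=\min\{1,\ d^2+(w-\tilde w)^2\},\quad\sigma\ge0.$$
Then
$$G_w=\tfrac12G_{aa},\qquad(G,\tilde G)=n^{-1/2}e^{-d^2/2n}. \tag{3.2}$$
In particular, $\|\partial_a^jG\|$ is a constant multiple of $(1+2w)^{-1/4-j/2}$, and the constant is $1$ for $j=0,1$.

Fix a smooth function $0\le\chi\le1$ which is supported in $[1,4]$ and equals $1$ on $[2,3]$. For small $\eta\ge0$ put
$$r(w)=1-\eta\int_0^w\chi,\qquad g(a,w)=r(w)G(a,w),$$
$$\theta(w)=\frac{(G,g_w)}{\|g_w\|^2},\qquad N=G-\theta g_w,\qquad m=1+\eta\chi\theta.$$
Thus $N$ is the component of $G$ orthogonal to $g_w$. From $g_w=\frac12g_{aa}-\eta\chi G$ we obtain
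$$m\,g_w=\tfrac12g_{aa}-\eta\chi N. \tag{3.3}$$

**LEMMA 3.** *There are absolute constants $\eta_0,c_0,c_1>0$ and $L\ge4$ such that the following holds for $0\le\eta\le\eta_0$. We have $\frac12\le r\le1$ and $\frac12\le m\le2$. If $1\le w\le4$, then $(N,g)\ge c_0$ and, for all $\tilde a\in\mathbb R$ and $\tilde w\ge0$,*
$$(N,g-\tilde g)\ge c_0\sigma^2-c_1d^2\,\mathbf 1_{\{|d|\le L,\ \tilde w\le L\}}.$$

*Proof.* The bounds on $r$ and $m$ are clear for small $\eta$. Put $\Phi(w,\tilde w,d)=(N,\tilde g)$. Since $N=mG-\theta rG_w$, (3.2) gives
$$\Phi=r(\tilde w)\big(m(w)-\theta(w)r(w)\,\partial_n\big)\big(n^{-1/2}e^{-d^2/2n}\big).$$
This is smooth in $(\eta,w,\tilde w,d)$ and even in $d$. It tends to zero as $\tilde w+|d|\to\infty$, uniformly for $w\in[1,4]$ and small $\eta$. For every $\eta$,
$$\partial_{\tilde w}\Phi(w,w,0)=(N,g_w)=0. \tag{3.4}$$

When $\eta=0$ we find $\theta=-\frac23(1+2w)$, and
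$$\Phi(w,\tilde w,0)=n^{-1/2}-\tfrac13(1+2w)n^{-3/2},\qquad\partial_{\tilde w}\Phi(w,\tilde w,0)=\tfrac12(w-\tilde w)n^{-5/2}.$$
In this case $\Phi(w,\cdot,0)$ has a strict global maximum at $\tilde w=w$. The second derivative there is negative, and the value is $\frac23(1+2w)^{-1/2}\ge\frac29$.

Consequently, for small $\eta$ we have $(N,g)=\Phi(w,w,0)\ge\frac15$. We can also choose $L$, independent of $\eta$, so that $|\Phi|\le\frac1{10}$ if $\tilde w>L$ or $|d|>L$. This proves the assertion in that region.

On the compact set $1\le w\le4$, $0\le\tilde w\le L$, there is $c>0$ such that, for all small $\eta$,
$$\Phi(w,w,0)-\Phi(w,\tilde w,0)\ge c\,(w-\tilde w)^2.$$
Near the diagonal this follows from (3.4) and the negativity of the second derivative. Away from the diagonal it follows from uniform convergence as $\eta\to0$. Finally, evenness in $d$ gives $|\Phi(w,\tilde w,d)-\Phi(w,\tilde w,0)|\le c'd^2$ for $|d|\le L$. Take $c_0=\min\{c,\frac1{10}\}$ and $c_1=c+c'$. Q.E.D.

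*Proof of Theorem 3.* It is enough to treat $M=\delta$ for one absolute constant $\delta>0$. The general case follows on replacing $A$ by $z\mapsto cA(z/c)$ and $x$ by $cx$, where $c=M/\delta$, after applying the special case to $\gamma/c$ and $\rho/c$. We choose first $\eta$ and then $\delta$. All constants below, including those implied by $O(\cdot)$, are absolute.

Extend $\gamma$ by $\gamma(\lambda)=\gamma(1)$ for $\lambda>1$. Let $B$ be the closed ball of radius $\delta$ about $0$ in $E$, regarded as a subset of $H$. Put
$$\tau(w)=\int_0^w\frac{dw'}{m(w')}.$$
Then $\tau(w)=w$ on $[0,1]$, and $1\le\tau\le8$ on $[1,4]$. Fix a smooth function $0\le b\le1$ with $b=0$ on $[0,2]$ and $b=1$ on $[3,\infty)$. For $a,w\ge0$ define
$$\beta=b(w)\,\gamma\big(\tau(w)/h(a)\big),\qquad\omega=m(w)\tau(w)b'(w)\,\gamma\big(\tau(w)/h(a)\big),$$
both being zero for $w\le2$. The function $\log h$ is $2$-Lipschitz, and so is $\log\tau$ on $[2,\infty)$. Hence, with a constant $c_3\ge1$ which depends only on $\eta$ and the fixed cutoffs,
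$$\|\beta\|\le\delta,\qquad\|\omega\|\le c_3\delta,\qquad\|\beta-\tilde\beta\|\le c_3\delta\sigma,\qquad\|\omega-\tilde\omega\|\le c_3\delta\sigma. \tag{3.5}$$
Also $\omega=0$ unless $w\in[2,3]$. Now set
$$z(a,w)=\langle g,\ e^{-a},\ \beta\rangle,\qquad v(a,w)=\langle-fg_a+\eta\kappa\tau\chi N,\ 0,\ -\kappa_1\omega\rangle,$$
where the brackets list the three components in $H$.

*Step 1: the pairs $[z(a,w),v(a,w)]$, together with the pairs $[e,0]$ for $e\in B$, form a monotone set.*

Write $(v-\tilde v,z-\tilde z)=I_1+I_2+I_3$, where
$$\begin{aligned}I_1&=(-fg_a+\tilde f\tilde g_a,\ g-\tilde g),\\
I_2&=\eta\kappa\tau\chi\,(N,g-\tilde g)+\eta\tilde\kappa\tilde\tau\tilde\chi\,(\tilde N,\tilde g-g),\\
I_3&=-(\kappa_1\omega-\tilde\kappa_1\tilde\omega,\ \beta-\tilde\beta).\end{aligned}$$
Put $D=|f-\tilde f|\,|d|$. Since $(g_a,g)=0$ and $f$ is nonincreasing, (3.2) gives
$$I_1=D\,(g,\tilde g)/n\ge0.$$
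Thus there is $c_2>0$, independent of $\eta$, such that $I_1\ge3c_2D$ whenever $|d|,w,\tilde w\le L$.

Apply Lemma 3 to the two terms of $I_2$. A negative contribution can occur only when $|d|,w,\tilde w\le L$. By Lemma 2(ii), each such contribution has size at most $8\eta c_1\cdot32(1+2L)D$. Fix $\eta\in(0,\eta_0]$ so small that this is at most $c_2D$. Then
$$I_1+I_2\ge\tfrac13I_1+c_0\eta\,\sigma^2(\kappa\tau\chi+\tilde\kappa\tilde\tau\tilde\chi). \tag{3.6}$$

If neither $w$ nor $\tilde w$ lies in $[2,3]$, then $I_3=0$. Otherwise we may suppose by symmetry that $w\in[2,3]$, and that $a\le\tilde a$ if $\tilde w$ also lies in $[2,3]$. Write
$$\kappa_1\omega-\tilde\kappa_1\tilde\omega=\kappa_1(\omega-\tilde\omega)+(\kappa_1-\tilde\kappa_1)\tilde\omega.$$
The last term vanishes unless $\tilde w\in[2,3]$, and in that case
$$0\le\kappa_1-\tilde\kappa_1\le\min\big\{\kappa,\ 4f(f_1-\tilde f_1)/h+2\kappa|d|\big\}.$$
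If $|d|>1$, then $\sigma=1$ and $(\kappa_1-\tilde\kappa_1)\sigma\le\kappa\sigma^2$. If $|d|\le1$, then $|d|\le\sigma$, and Lemma 2(iii) gives
$$(\kappa_1-\tilde\kappa_1)\sigma\le3\kappa\sigma^2+2(f_1-\tilde f_1)^2\le3\kappa\sigma^2+4D.$$
In all cases, by (3.5),
$$|I_3|\le4c_3^2\delta^2\big(\kappa\sigma^2+D\,\mathbf 1_{\{|d|\le1,\ \tilde w\le3\}}\big).$$
Fix $\delta$ so that $4c_3^2\delta^2\le\min\{c_0\eta,c_2\}$. Since $\tau\chi\ge1$ on $[2,3]$, (3.6) shows that $I_1+I_2+I_3\ge0$.

For $e\in B$ we have
$$(v,z-e)=\eta\kappa\tau\chi\,(N,g)-\kappa_1(\omega,\beta-e).$$
This is nonnegative if $w\notin[2,3]$. If $w\in[2,3]$, it is at least $\kappa(c_0\eta-2c_3\delta^2)\ge0$.

*Step 2: the operator.*

Let $Q$ be the closed convex hull of $B$ and the points $z(a,w)$. A monotone set has a maximal monotone extension whose domain lies in the closed convex hull of its own domain [6, Chap. II]. Let $A_0$ be such an extension of the set in Step 1, so that $D(A_0)\subset Q$.

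Define $\psi(s)=sf(-\log s)$ for $0<s\le1$, with $\psi=0$ on $(-\infty,0]$ and $\psi=f(0)$ on $[1,\infty)$. This function is continuous and nondecreasing, and it is positive for $s>0$. For $z=\langle z_1,z_2,z_3\rangle$ put
$$Az=A_0z+\langle0,\psi(z_2),0\rangle.$$
We have added a continuous, everywhere defined monotone mapping, so $A$ is maximal monotone [6]. It satisfies $B\subset F$ and
$$v(a,w)+\langle0,e^{-a}f(a),0\rangle\in Az(a,w). \tag{3.7}$$

We claim that $z\in Q$ and $z_2=0$ imply $z\in B$. Let $\phi\in L^2(\mathbb R)$ have compact support, and let $\varepsilon>0$. The value of $G(a,w)$ at a point $s$ is $O(1/|s-a|)$, uniformly in $w$. Hence there is $a_0$ such that $|(g(a,w),\phi)|\le\varepsilon$ for all $a\ge a_0$ and all $w$. The inequality
$$|(z_1,\phi)|\le\varepsilon+\|\phi\|e^{a_0}z_2$$
therefore holds on $B$ and at each $z(a,w)$, and so throughout $Q$. Thus $z_2=0$ forces $z_1=0$. As $\|z_3\|\le\delta$ on $Q$, the claim follows.

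Since $0\in A_00$, we have $(u,z)\ge z_2\psi(z_2)$ for all $[z,u]\in A$. Suppose $[z^j,u^j]\in A$, $z^j\rightharpoonup z$ and $(u^j,z^j)\to0$. Then $z\in Q$ and $z_2=0$, so $z\in B$. Constant sequences show that $F=B$, and hence $A$ is demipositive with $y_0=0$.

Let $x=z(0,0)$, so that $\operatorname{dist}(x,F)=\sqrt2$. With $a(t)$ as in Lemma 2, (3.7) shows that
$$S(t)x=z(a(t),0)=\langle G(a(t),0),\ e^{-a(t)},\ 0\rangle.$$
This curve tends weakly to $0$, and its speed is at most $\sqrt2\,\dot a\le\rho$. This proves (i) and (ii).

*Step 3: the orbits of $S_\lambda$.*

Fix $0<\lambda\le1$, and define $w(t)$ by $\tau(w(t))=\lambda h(a(t))$. Then $w(0)=\lambda$, $w(t)\to\infty$, and
$$\kappa\tau=2\lambda f^2,\qquad\dot w=m\kappa\tau=2\lambda mf^2\le4\lambda.$$
Along this curve $\beta=b(w)\gamma(\lambda)$ and $\omega=m\tau b'(w)\gamma(\lambda)$. Put
$$Z=z(a,w),\qquad V_1=\langle-fg_a,\ e^{-a}f,\ 0\rangle,\qquad V_2=\langle2\lambda f^2\eta\chi N,\ 0,\ -\kappa_1\omega\rangle,$$
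$$V=V_1+V_2,\qquad Y=Z+\lambda V_1.$$
By (3.7), $[Z,V]\in A$. We estimate the terms in Lemma 1.

First, $\|x-Y(0)\|=O(\lambda)$. Second, $Y-Z-\lambda V=-\lambda V_2$, and $\|V_2\|=O(\dot w)\,\mathbf 1_{[1,4]}(w)$. Since $\dot w\le4\lambda$,
$$\frac1{2\lambda}\int_0^\infty\|Y-Z-\lambda V\|^2\,dt=O(\lambda^2).$$
Third, (3.3) gives
$$\frac d{dt}\,g=fg_a+\lambda f^2g_{aa}-2\lambda f^2\eta\chi N.$$
The term $\lambda f^2g_{aa}$ is cancelled by a term of $\lambda\dot V_1$. Writing $\dot f=(d/dt)f(a(t))$, we are left with
$$\dot Y+V=\lambda\Big\langle-\dot f\,g_a-f\dot w\,g_{aw},\ \ \frac d{dt}(e^{-a}f),\ \ 2(f^2-f_1^2)\,mb'\gamma(\lambda)\Big\rangle.$$
Each component inside the brackets has integral $O(1)$ in norm:

- For the first, $\int|\dot f|\,dt\le1$, $\|g_a\|\le1$ and $\|g_{aw}\|=O((1+w)^{-7/4})$.
- For the second, $e^{-a}f$ is nonincreasing and at most $1$.
- For the third, $\int(f^2-f_1^2)\,dt\le2\int(f-f_1)\,da\le2$.

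Lemma 1 therefore gives
$$\sup_{t\ge0}\|S_\lambda(t)x-Y(t)\|=O(\lambda).$$
As $t\to\infty$, both $a$ and $w$ tend to infinity, so $Y(t)\to\langle0,0,\gamma(\lambda)\rangle$. Passing to the weak limit proves (iii). Q.E.D.

*Remark.* By Theorems 1 and 3, the curves $\lambda\mapsto S_\lambda(\infty)x$ on $(0,1]$ are, up to errors $O(\lambda)$ and enlargement of the space, exactly the bounded curves which are Lipschitz in $\log\lambda$. With $E=\mathbb R$, the choice $\gamma\equiv1$ gives convergence to a zero other than $S(\infty)x$. The choice $\gamma(\lambda)=\sin\log\lambda$ gives a curve with no weak limit. If $E$ is separable, let $\gamma$ run along a polygon whose vertices are dense in the ball. Then every zero of $A$ is a strong cluster point of $S_\lambda(\infty)x$ as $\lambda\to0$.

**COROLLARY 2.** *Let $H$ be separable and infinite dimensional, and let $\rho\colon[0,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.*

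(a) *$\int_0^\infty\rho^2<\infty$.*

(b) *$S_\lambda(\infty)x\to Rx$ as $\lambda\to0$ whenever $A$ is maximal monotone with a zero, $x\in D(A)$, and $\|(d/dt)S(t)x\|\le\rho(t)$ a.e.*

(c) *$S_\lambda(\infty)x$ has a weak limit as $\lambda\to0$ whenever, in addition to the conditions in* (b), *$A$ is demipositive.*

*Proof.* Theorem 2 shows that (a) implies (b), which implies (c). If (a) fails, then so does (c), by Theorem 3 with $E=\mathbb R$ and $\gamma(\lambda)=\sin\log\lambda$. Q.E.D.

*Remark.* Condition (b) of Theorem 2 cannot be replaced by strong convergence of the ordinary means $m_T(0)$. Take $\rho$ constant in the construction. Then $\dot\alpha(t)$ is of order $t^{-1/4}$, so $T\dot a(T)\to\infty$ by (3.1). By (3.2), the first component of $m_T(0)$ has squared norm at most $\sqrt{2\pi}/(T\dot a(T))$. Hence $m_T(0)\to0$ strongly, whatever $\gamma$ may be.

## 4. Proximal Points

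The proximal iterates $J_\lambda^nx$ converge weakly to a point $J_\lambda^\infty x\in F$ [15]. Chernoff's estimate [14, Proposition 20] compares $J_\lambda^nx$ with $S_\lambda(n\lambda)x$, but its bound $\sqrt n\,\|x-J_\lambda x\|$ says nothing about the limits. The factor $\sqrt n$ disappears if the parameter of the semigroup is halved. That one half is the right factor is suggested by formal expansion in the step size, as in the modified equations of [12].

**THEOREM 4.** *For every maximal monotone $A$, with or without zeros, and all $x\in H$, $\lambda>0$ and $n\ge0$,*
$$\|J_\lambda^nx-S_{\lambda/2}(n\lambda)x\|\le2^{-1/2}\,\|x-J_{\lambda/2}x\|.$$

*Proof.* Put $\mu=\lambda/2$, $y(t)=S_\mu(t)x$ and $u=A_\mu y$. Let $x_n=J_\lambda^nx$, and let $X(t)$ be the piecewise linear curve with $X(n\lambda)=x_n$.

Fix $n$ and put $v=(x_n-x_{n+1})/\lambda\in Ax_{n+1}$. The midpoint $\bar x=\frac12(x_n+x_{n+1})$ equals $x_{n+1}+\mu v$, so $A_\mu\bar x=v$. For $t=n\lambda+\mu+s$ with $|s|<\mu$, we have $X(t)=\bar x-sv$. By (1.1),
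$$\begin{aligned}\frac12\frac d{dt}\|y-X\|^2&=-(u-v,y-\bar x)-s\,(u-v,v)\\
&\le\Big(\frac s2-\mu\Big)\|u-v\|^2-\frac s2\big(\|u\|^2-\|v\|^2\big)\\
&\le-\frac s2\big(\|u\|^2-\|v\|^2\big).\end{aligned}$$
Integrate over $-\mu<s<\mu$. The term containing $\|v\|^2$ contributes zero. Since $\|u\|$ is nonincreasing, $\|y-X\|^2$ increases over the step by at most
$$\tfrac12\mu^2\big(\|u(n\lambda)\|^2-\|u((n+1)\lambda)\|^2\big).$$
These bounds telescope, and $\mu\|u(0)\|=\|x-J_\mu x\|$. Q.E.D.

**COROLLARY 3.** *If $F\ne\varnothing$ and $x\in C$, then*
$$J_\lambda^\infty x-S_{\lambda/2}(\infty)x\to0\qquad\text{as }\lambda\to0,$$
*and the difference is $O(\lambda)$ if $x\in D(A)$. Consequently Theorem 2 and Corollaries 1 and 2 remain true with $J_\lambda^\infty$ in place of $S_\lambda(\infty)$. For the operator and the point of Theorem 3,*
$$J_\lambda^\infty x=\gamma(\lambda/2)+O(\lambda)\qquad(\lambda\to0).$$

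*Proof.* Let $n\to\infty$ in Theorem 4 and use the weak lower semicontinuity of the norm. We have $J_{\lambda/2}x\to x$ for $x\in C$, and $\|x-J_{\lambda/2}x\|\le\frac12\lambda\|v\|$ if $v\in Ax$. Q.E.D.
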